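\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

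\title{Dynamic programming under $G$-expectation when the noise can be switched off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We study a stochastic optimal control problem with bounded Lipschitz coefficients under a $G$-expectation whose covariance set contains the zero matrix. We assume that the variance of one linear combination of the noises dominates the total variance, which is automatic in dimension one and for diagonal covariance sets. The value function is deterministic, but it need not solve the HJB equation. We prove that the dynamic programming principle holds once the state is enlarged by a plan, namely the control that will be used if no more noise arrives. Furthermore, we identify the enlarged value function. It is the least continuous function, at bounded distance from the terminal cost, that dominates this cost at the final time, does not increase along the noiseless dynamics, and whose minimum over each valley in the space of plans is a viscosity supersolution of the HJB equation. The original value function is its minimum over all plans.

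\textbf{Key words}. $G$-expectation, Degenerate $G$-Brownian motion, Dynamic programming principle, Viscosity supersolution, Relaxed control

\textbf{AMS subject classifications.} 93E20, 60H10, 49L25

\section{Introduction}

Uncertainty about volatility leads to families of mutually singular probability measures (see \cite{EJ}). Peng's $G$-expectation $\hE$ provides one stochastic calculus for such a family \cite{P}. It is determined by a compact convex set $\Sigma$ of nonnegative matrices, the possible covariances of the $G$-Brownian motion $B=(B^1,\ldots,B^d)^T$.

For non-degenerate $G$, Hu and Ji \cite{HJ} obtained the dynamic programming principle (DPP) and the Hamilton-Jacobi-Bellman (HJB) equation for recursive control problems; see also \cite{HJL}. Their proof pastes controls along partitions with quasi-continuous indicators, which are supplied by Hu, Wang and Zheng \cite{HWZ}. Li and Li \cite{LL} showed that the indicators of intervals lose this property for a degenerate component of $B$. Li \cite{Li} recovered the DPP and the HJB equation by an implied partition method, provided that at least one component of $B$ is non-degenerate.

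In this paper we consider the system
\begin{equation}\label{sde}
\left\{\begin{array}{rl}
dX_s^{t,x,u}=&b(s,X_s^{t,x,u},u_s)ds+h_{ij}(s,X_s^{t,x,u},u_s)d\langle B^i,B^j\rangle_s+\sigma(s,X_s^{t,x,u},u_s)dB_s,\\
X_t^{t,x,u}=&x,
\end{array}\right.
\end{equation}
with the admissible controls $\cU[t,T]=M_G^2(t,T;U)$ of \cite{HJ,Li}, where $U\subset\R^m$ is compact, and the value function
\begin{equation}\label{value}
V(t,x)=\operatorname*{ess\,inf}_{u\in\cU[t,T]}\hE_t[\Phi(X_T^{t,x,u})].
\end{equation}
The coefficients are bounded and Lipschitz, and $\Phi$ is Lipschitz. Running costs are included by Remark \ref{running}.

The case in which every component is degenerate is set aside in \cite{Li}, on the ground that $U=\{0,1\}$ then admits only deterministic controls. However, a control may switch from $0$ to $1$ at a time that depends continuously on the path, so the problem remains meaningful. What is its value function? We know of no answer in the literature, even for $d=1$ and $\Sigma=[0,1]$.

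We answer this question when $0\in\Sigma$ and some $\beta\in\R^d$ satisfies $\beta^T\gamma\beta\geq\tr\gamma$ for all $\gamma\in\Sigma$. The second condition holds for every diagonal $\Sigma$, with $\beta=(1,\ldots,1)^T$. If it holds and $0\notin\Sigma$, then $\beta^TB$ is non-degenerate and \cite{HJ,Li} apply after a rotation. Thus, for our class of coefficients, $V$ is now identified for all diagonal $\Sigma$. We do not treat sets such as $\{\gamma:0\leq\gamma\leq I_2\}$, for which no such $\beta$ exists.

The answer comes from the following observation. At each time, a control has a \emph{plan}: the deterministic control that it will follow if the noise stops. The plan can move arbitrarily fast while the noise runs, but it moves continuously, and the noise may stop at any moment. To pass from one good plan to another, the controller must therefore risk all the plans along the way. Let $W(t,x,\pi)$ be the least cost among the controls whose initial plan is $\pi$. We prove three results.
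\begin{description}
\item[(a)] $W$ extends continuously to the compact space $\cR$ of relaxed plans, and $V(t,x)=\min_{\pi\in\cR}W(t,x,\pi)$ (Theorem \ref{det}).
\item[(b)] $W$ satisfies the DPP for the pair formed by the state and the plan, at deterministic times and at stopping times that are continuous in the path (Theorem \ref{dpp}).
\item[(c)] $W$ is the least \emph{valley supersolution} of the HJB equation (Definition \ref{valley} and Theorem \ref{main}).
\end{description}
The main condition in (c) is that, for each open set $O\subset\cR$, the function $\min_{\bar O}W$ is an ordinary viscosity supersolution wherever it is smaller than $\min_{\partial O}W$. The usual HJB equation concerns only $O=\cR$. We deduce a comparison theorem for value functions and a sufficient condition for $V$ to solve the HJB equation. Example \ref{ex} shows that the plan cannot be dropped.

Several ideas have precedents. The weakness of continuous strategies is classical in differential games \cite{KS}, and Lamport \cite{La} discusses the impossibility of making a discrete decision continuously. Restoring a DPP by enlarging the state is also a familiar device; see \cite{KMZ}. Our pasting argument is a counterpart of the implied partition of \cite{HJ,Li}, in which the partition is made by noise that arrives \emph{after} the pasting time.

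Section 2 collects the facts on $G$-expectation that we need. Section 3 formulates the problem and introduces plans. Section 4 proves (a) and (b), and Section 5 proves (c) and its consequences.

\section{Preliminaries}

We refer to \cite{P} for the spaces $Lip(\Omega_t)$, $L_G^p(\Omega_t)$ and $M_G^p(t,T)$, the conditional expectation $\hE_t$, and $G$-stochastic calculus. Let $\Omega=C_0([0,T];\R^d)$, with canonical process $B$ and natural filtration $(\cF_t)$. Write $\|\omega\|_s=\max_{r\leq s}|\omega_r|$, and let $\omega_{\wedge s}$ be the path stopped at $s$. Let $\Sigma\subset\mathbb S_d^+$ be compact and convex, and set $G(A)=\frac12\max_{\gamma\in\Sigma}\tr[A\gamma]$.

Let $\cP$ be the set of laws under which $B$ is a martingale and $\langle B\rangle$ is absolutely continuous with density in $\Sigma$.

\begin{theorem}[\cite{DHP,DNS}]\label{rep}
The set $\cP$ is weakly compact, and $\hE[Z]=\sup_{P\in\cP}E_P[Z]$ for $Z\in L_G^1(\Omega_T)$. The bounded continuous $\cF_t$-measurable functions form a dense subspace of $L_G^p(\Omega_t)$.
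\end{theorem}

We use the same supremum to define $\hE$ on other random variables. Suppose that $0\in\Sigma$, and set
\[
\cP_t=\{P\in\cP:B=0\text{ on }[0,t],\ P\text{-a.s.}\}.
\]
This is also the set of laws of $B-B_{\wedge t}$ under $P\in\cP$. For $P\in\cP$ and a stopping time $\tau$, we use the following standard facts; see \cite{NH} for conditioning and pasting.
\begin{description}
\item[(P1)] The law of $B_{\wedge\tau}$ belongs to $\cP$. This is immediate from $0\in\Sigma$.
\item[(P2)] The conditional law of $B-B_{\wedge\tau}$ given $\cF_\tau$ belongs a.s. to $\cP_\tau$. Moreover, $E_P[Z|\cF_t]\leq\hE_t[Z]$ a.s. for $Z\in L_G^1(\Omega_T)$.
\item[(P3)] If this conditional law is replaced by an $\cF_\tau$-measurable kernel with values in $\cP_\tau$, the resulting law belongs to $\cP$.
\end{description}

\section{Formulation of the control problem}

Let $U\subset\R^m$ be nonempty and compact. The following assumptions are in force throughout the paper.
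\begin{description}
\item[(A1)] The functions $b,\ h_{ij}=h_{ji}:[0,T]\times\R^n\times U\to\R^n$ and $\sigma:[0,T]\times\R^n\times U\to\R^{n\times d}$ are bounded and Lipschitz, and $\Phi:\R^n\to\R$ is Lipschitz.
\item[(A2)] $0\in\Sigma$.
\item[(A3)] There is a $\beta\in\R^d$ such that $\beta^T\gamma\beta\geq\tr\gamma$ for all $\gamma\in\Sigma$.
\end{description}
The essential infimum in (\ref{value}) is the greatest quasi-sure lower bound, as in \cite{HJ,Li}. Unless stated otherwise, $C$ denotes constants that depend only on $T$, $\Sigma$, the dimensions, and the bounds and Lipschitz constants in (A1).

Under each $P\in\cP$, the solution of (\ref{sde}) is the classical one. So for two solutions $X,X'$ with controls $u,u'$, and a stopping time $\tau\geq t$,
\begin{equation}\label{est}
\begin{array}{l}
E_P[\sup_{s\geq\tau}|X_s-X_s'|^2\,|\,\cF_\tau]\leq C|X_\tau-X'_\tau|^2+CE_P[\int_\tau^T|u_s-u'_s|^2ds\,|\,\cF_\tau],\\[3pt]
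E_P[\sup_{\tau\leq s\leq(\tau+\delta)\wedge T}|X_s-X_\tau|^4\,|\,\cF_\tau]\leq C\delta^2.
\end{array}
\end{equation}

An \emph{ordinary plan} is an element of $\cA=L^2([0,T];U)$, which carries the $L^2$ metric. A \emph{relaxed plan} is a measure $\pi=ds\,\pi_s(dv)$ on $[0,T]\times U$, where each $\pi_s$ is a probability measure. The set $\cR$ of relaxed plans is convex, compact and metrizable in the weak topology, and $\cA$ embeds continuously and densely in it (see \cite{Wa}). The noiseless flow is defined, forwards and backwards in time, by
\[
\xi_s^{t,x,\pi}=x+\int_t^s\int_Ub(r,\xi_r^{t,x,\pi},v)\pi_r(dv)dr.
\]
It is jointly continuous in $(s,t,x,\pi)$. Let $\pi\oplus_r\pi'$ be the plan equal to $\pi$ before $r$ and to $\pi'$ after $r$. This operation is jointly continuous in $(\pi,\pi',r)$, both on $\cA$ and on $\cR$.

\begin{definition}
Let $\cC$ be the set of continuous maps $u:\Omega\to\cA$ such that $u(\omega)=u(\omega')$ a.e. on $[0,s]$ whenever $\omega=\omega'$ on $[0,s]$. The plan of $u$ at time $s$ is $u(B_{\wedge s})$, and its initial plan is $u(0)$.
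\end{definition}

The plan is a continuous function of $s$ along every path. We identify $u\in\cC$ with a progressive process by taking limits of averages from the left.

\begin{lemma}\label{dense}
The restrictions to $[t,T]$ of the elements of $\cC$ form a dense subset of $\cU[t,T]$.
\end{lemma}

\begin{proof}
Let $u\in\cC$. On each interval of a uniform grid, replace $u$ by its average over the preceding interval, and by a constant on the first one. The resulting step process belongs to $M_G^2$ by Theorem \ref{rep}. As the mesh tends to zero, these averages converge uniformly on compact subsets of $L^2([0,T];\R^m)$, and so on $u(K)$ for each compact $K\subset\Omega$. Since $\cP$ is tight and $U$ is bounded, $u\in M_G^2$.

Conversely, let $u\in\cU[t,T]$ and $\eps>0$. Take a simple process $\bar u=\sum_iZ_i\mathbf 1_{[t_i,t_{i+1})}$, with $Z_i\in Lip(\Omega_{t_i};\R^m)$, within distance $\eps$ of $u$. Let $v_1,\ldots,v_k$ be an $\eps$-net of $U$. Let $\lambda_j(z)$ be the weights of sum one that are proportional to
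\[
(\operatorname{dist}(z,U)+2\eps-|z-v_j|)^+.
\]
Divide $[t_i,t_{i+1})$ into consecutive intervals of relative lengths $\lambda_j(Z_i)$, and use the value $v_j$ on the $j$th one. Use $v_1$ before $t$. This defines $u'\in\cC$ with $|u'_s-\bar u_s|\leq|u_s-\bar u_s|+2\eps$, which proves density.
\end{proof}

For $u\in\cC$ and $\pi\in\cA$, define
\begin{equation}\label{W}
\cJ(t,x,u)=\sup_{P\in\cP_t}E_P[\Phi(X_T^{t,x,u})],\qquad
W(t,x,\pi)=\inf_{u\in\cC,\ u(0)=\pi}\cJ(t,x,u).
\end{equation}

\section{Dynamic programming principle}

We begin with three observations. First, let $t\leq s$. Then $\cP_s\subset\cP_t$, and $X_s^{t,x,u}=\xi_s^{t,x,u(0)}$ under each $P\in\cP_s$. Hence (\ref{est}) gives
\begin{equation}\label{wait}
\cJ(s,y,u)\leq\cJ(t,x,u)+C|y-\xi_s^{t,x,u(0)}|.
\end{equation}

Second, let $u'\in\cC$. Suppose that, on an event in $\cF_\tau$, the control used after $\tau$ is $u'(B-B_{\wedge\tau})$. By (P2), on this event,
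\begin{equation}\label{cond}
E_P[\Phi(X_T)|\cF_\tau]\leq\cJ(\tau,X_\tau,u').
\end{equation}

Third, for $s\in[0,T]$ and $\eta\in(0,1]$, let $\alpha=\alpha^{s,\eta}(\omega)$ be the unique solution in $[0,s]$ of
\[
\|\omega\|_\alpha=\eta(s-\alpha).
\]
It is a stopping time, it is Lipschitz in $\omega$, and $\alpha(0)=s$. If $t\leq s$ and $P\in\cP_t$, then $\alpha\geq t$ a.s. and $E_P[\tr\langle B\rangle_\alpha]=E_P[|B_\alpha|^2]\leq\eta^2T^2$. So if $u$ agrees with $\pi\in\cA$ on $[t,\alpha]$, the inequalities of Doob and Gronwall give
\begin{equation}\label{small}
E_P\Big[\sup_{t\leq r\leq\alpha}|X_r^{t,x,u}-\xi_r^{t,x,\pi}|\Big]\leq C\eta.
\end{equation}

\begin{lemma}\label{cont}
The function $W$ has a unique continuous extension to $[0,T]\times\R^n\times\cR$. It satisfies $W(T,x,\pi)=\Phi(x)$ and, for $t'\leq t$,
\begin{gather}
W(t,x,\pi)\leq W(t',x',\pi')+C\max_{r\geq t}|\xi_r^{t,x,\pi}-\xi_r^{t',x',\pi'}|,\label{lip}\\
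|W(t,x,\pi)-W(t',x,\pi)|\leq C\sqrt{t-t'}.\label{hol}
\end{gather}
\end{lemma}

\begin{proof}
Let $\pi,\pi'\in\cA$, let $u\in\cC$ with $u(0)=\pi'$, and put $\alpha=\alpha^{T,\eta}$. The control $\tilde u=\pi\oplus_\alpha u(B-B_{\wedge\alpha})$ belongs to $\cC$, and $\tilde u(0)=\pi$. By (\ref{cond}) and (\ref{wait}), for $P\in\cP_t$,
\[
E_P[\Phi(X_T^{t,x,\tilde u})]\leq\cJ(t',x',u)+CE_P[|X_\alpha^{t,x,\tilde u}-\xi_\alpha^{t',x',\pi'}|].
\]
Using (\ref{small}) and letting $\eta\to0$, we obtain (\ref{lip}), and with it one half of (\ref{hol}).

For the other half, $u(B-B_{\wedge t})$ has the same initial plan as $u$. By (\ref{cond}) and (\ref{est}), its cost at $(t',x)$ is at most $\cJ(t,x,u)+C\sqrt{t-t'}$. The extension exists because $\xi$ is uniformly continuous on compact sets and $\cA$ is dense in $\cR$.
\end{proof}

In particular, $W(t,x,\pi)$ is Lipschitz in $x$ and depends only on the part of $\pi$ after $t$. Also, $s\mapsto W(s,\xi_s^{t,x,\pi},\pi)$ is nonincreasing.

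\begin{lemma}\label{lower}
Let $u\in\cC$ and $X=X^{t,x,u}$.
\begin{description}
\item[(i)] Let $P\in\cP$ and $\eps>0$, and let $\tau\geq t$ be a stopping time with finitely many values. Then some $P'\in\cP$ agrees with $P$ on $\cF_\tau$ and satisfies
\[
E_{P'}[\Phi(X_T)|\cF_\tau]\geq W(\tau,X_\tau,u(B_{\wedge\tau}))-\eps.
\]
\item[(ii)] For $P\in\cP_t$ and each $[t,T]$-valued stopping time $\tau$ of the $P$-augmented filtration,
\[
\cJ(t,x,u)\geq E_P[W(\tau,X_\tau,u(B_{\wedge\tau}))].
\]
\end{description}
\end{lemma}

\begin{proof}
The control $u^{s,\omega}=u(\omega_{\wedge s}+\cdot)$ belongs to $\cC$ and has initial plan $u(\omega_{\wedge s})$. Thus $\cJ(s,y,u^{s,\omega})\geq W(s,y,u(\omega_{\wedge s}))$. For fixed $s$, the left side is a supremum, indexed by $\cP_s$, of continuous functions of $(y,\omega)$. By separability it is the supremum of a countable subfamily. We can therefore select an $\eps$-optimal law measurably, and (P3) gives (i).

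Taking expectations proves (ii) when $\tau$ has finitely many values. The process $W(s,X_s,u(B_{\wedge s}))$ is continuous and has an integrable supremum, so the general case follows by approximating $\tau$ from above.
\end{proof}

\begin{theorem}\label{det}
Under (A1) and (A2), the value function (\ref{value}) exists, is deterministic, and equals $\min_{\pi\in\cR}W(t,x,\pi)$.
\end{theorem}

\begin{proof}
This minimum equals $\inf_{u\in\cC}\cJ(t,x,u)$; call it $c$. Lemma \ref{lower}(i) with $\tau=t$ and (P2) show that $\hE_t[\Phi(X_T^{t,x,u})]\geq c$ q.s. for $u\in\cC$. By Lemma \ref{dense} and (\ref{est}), the same holds for all $u\in\cU[t,T]$. On the other hand, for $u\in\cC$ the admissible control $u(B-B_{\wedge t})$ depends only on the increments after $t$. Its conditional cost is the constant $\cJ(t,x,u)$.
\end{proof}

To paste controls, we need a continuous random variable that is unlikely to be near any given point once some noise has arrived. This is the only use of (A3).

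\begin{lemma}\label{random}
For $r,\eps>0$ there are $\delta\in(0,\frac12]$ and a continuous $\zeta:\Omega\to[0,\frac12]$ such that
\[
P(\|B\|_T\geq r,\ |\zeta-c|\leq\delta)\leq\eps\quad\text{for all }P\in\cP,\ c\in\R.
\]
\end{lemma}

\begin{proof}
Put $M=\beta^TB$ and $a=\eps r^2/2$. By (A3), $\tr\langle B\rangle\leq\langle M\rangle$. Stop $B$ when $\langle M\rangle$ reaches $a$. Doob's inequality then gives
\[
P(\|B\|_T\geq r,\ \langle M\rangle_T<a)\leq\eps/2.
\]
Let $Z=\int_0^T(a-\langle M\rangle_s)^+dM_s\in L_G^2(\Omega_T)$. By the Dambis-Dubins-Schwarz theorem, under each $P$ the variable $Z$ agrees on $\{\langle M\rangle_T\geq a\}$ with an $N(0,a^3/3)$ variable defined on an extension of the space. Let $\varphi$ be one half of the distribution function of this normal law. Then
\[
P(\langle M\rangle_T\geq a,\ |\varphi(Z)-c|\leq2\delta)\leq8\delta.
\]
Choose a continuous $\zeta:\Omega\to[0,\frac12]$ with $\hE[|\zeta-\varphi(Z)|]\leq\delta^2$. The probability in the statement is at most $\eps/2+9\delta$, so any $\delta\leq\min\{\eps/18,1/2\}$ will do.
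\end{proof}

We can now prove the dynamic programming principle.

\begin{theorem}\label{dpp}
Let (A1)--(A3) hold. For each $\pi\in\cA$ and each stopping time $\tau:\Omega\to[t,T]$ that is continuous in $\omega$,
\[
W(t,x,\pi)=\inf_{u\in\cC,\ u(0)=\pi}\ \sup_{P\in\cP_t}E_P\big[W(\tau,X_\tau^{t,x,u},u(B_{\wedge\tau}))\big].
\]
\end{theorem}

\begin{proof}
The inequality $\geq$ is Lemma \ref{lower}(ii). For the converse, fix $u\in\cC$ with $u(0)=\pi$ and $\eps\in(0,1)$. Write $X=X^{t,x,u}$.

\emph{Step 1: finitely many continuations.} The linear interpolation of $X$ on a grid, evaluated at $\tau$, belongs to $L_G^1$ because $\tau$ is continuous. By (\ref{est}) it converges to $X_\tau$, so $X_\tau\in L_G^1$. Choose a bounded continuous $Y$ with $\hE[|X_\tau-Y|]\leq\eps$. By (P1) we may replace $Y$ by $Y(B_{\wedge\tau})$. Then
\[
Z=(\tau,Y,u(B_{\wedge\tau}))
\]
is continuous and $\cF_\tau$-measurable, with values in a compact set $K\subset[0,T]\times\R^n\times\cR$.

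We claim that there are an open cover $N_1,\ldots,N_k$ of $K$ and controls $u^1,\ldots,u^k\in\cC$ such that
\begin{equation}\label{local}
\cJ(r,y',u^j)\leq W(z)+\eps+C|y'-\xi_r^z|\quad\text{for }z=(s,y,q)\in N_j,\ r\geq s,\ y'\in\R^n.
\end{equation}
Indeed, given $(s,y,q)\in K$, take $s_0$ slightly smaller than $s$ (or $s_0=0$ if $s=0$) and an ordinary plan $q_0$ close to $q$. Take a nearly optimal control for $W(s_0,y,q_0)$. By (\ref{wait}) and the continuity of $W$ and $\xi$, it satisfies (\ref{local}) in a neighbourhood of $(s,y,q)$. The claim follows by compactness.

Let $(\rho_j)$ be a continuous partition of unity subordinate to this cover. Set $R_0=0$ and $R_j=\rho_1(Z)+\cdots+\rho_j(Z)$.

\emph{Step 2: pasting.} Take $\zeta$ and $\delta$ from Lemma \ref{random}, with $(\eps^2,\eps/k)$ in place of $(r,\eps)$. Put
\begin{gather*}
B'=B-B_{\wedge\tau},\qquad\alpha=\alpha^{T,\eps}(B')\geq\tau,\qquad\zeta'=\zeta(B'_{\wedge\alpha}),\\
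\lambda_j=\delta^{-1}\operatorname{Leb}\big([\zeta',\zeta'+\delta]\cap[R_{j-1},R_j]\big).
\end{gather*}
The weights $\lambda_j$ are continuous and $\cF_\alpha$-measurable, and their sum is one. Divide $[\alpha,T]$ into consecutive intervals of lengths $\lambda_j(T-\alpha)$. Let $\tilde u$ equal $u(B_{\wedge\tau})$ before $\alpha$, and $u^j(B-B_{\wedge\alpha})$ on the $j$th interval. Then $\tilde u\in\cC$, $\tilde u(0)=\pi$, and $\tilde u=u$ before $\tau$.

\emph{Step 3: the cost.} Let $P\in\cP_t$, $\tilde X=X^{t,x,\tilde u}$ and $\Delta=|\tilde X_\alpha-\xi_\alpha^Z|$. Applying (\ref{small}) conditionally on $\cF_\tau$, we get $E_P[\Delta]\leq C\eps$. On $\{\lambda_j=1\}$ we have $\rho_j(Z)>0$, hence $Z\in N_j$. There (\ref{cond}) and (\ref{local}) give
\[
E_P[\Phi(\tilde X_T)|\cF_\alpha]\leq W(Z)+\eps+C\Delta.
\]
Let $D$ be the event that no $\lambda_j$ equals one. Since $W(Z)\geq\Phi(\xi_T^Z)$, on $D$ we still have
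\[
E_P[\Phi(\tilde X_T)|\cF_\alpha]\leq W(Z)+C\Delta+C\sqrt{T-\alpha}.
\]
On $D\cap\{\alpha\leq T-\eps\}$, we have $\|B'\|_\alpha\geq\eps^2$ and $|\zeta'-R_j|\leq\delta$ for some $j\geq1$. The $R_j$ are $\cF_\tau$-measurable, and the conditional law of $B'_{\wedge\alpha}$ given $\cF_\tau$ lies in $\cP$. By Lemma \ref{random}, this event has probability at most $\eps$. Thus $E_P[\mathbf 1_D\sqrt{T-\alpha}]\leq C\sqrt\eps$, and
\[
E_P[\Phi(\tilde X_T)]\leq E_P[W(\tau,X_\tau,u(B_{\wedge\tau}))]+C\sqrt\eps.
\]
Take the supremum over $P$ and let $\eps\to0$.
\end{proof}

We shall use the DPP through two inequalities. The first changes the distant part of a plan. The second brings a planned action forward in time.

\begin{proposition}\label{moves}
Let (A1)--(A3) hold, and let $t\leq s\leq T$.
\begin{description}
\item[(i)] For $q,\pi,\pi'\in\cR$,
\[
W(t,x,q\oplus_s\pi)\leq\max\Big\{W(t,x,q\oplus_s\pi'),\ \max_{r\in[s,T]}W(s,\xi_s^{t,x,q},\pi\oplus_r\pi')\Big\}.
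\]
\item[(ii)] Let $\pi\in\cR$ equal the constant $v\in U$ on $[s,s+\delta]\subset[0,T]$. For $r\in[t,s]$, let $\pi^{[r]}$ equal $v$ on $[r,r+\delta)$, $\pi_{\cdot-\delta}$ on $[r+\delta,s+\delta)$, and $\pi$ elsewhere. Then for some $r\in[t,s]$, with $z=\xi_r^{t,x,\pi}$,
\[
W(t,x,\pi)\leq\hE\big[W(r+\delta,X_{r+\delta}^{r,z,v},\pi^{[r]})\big].
\]
\end{description}
\end{proposition}

\begin{proof}
By continuity and density we may assume that all plans are ordinary. Let $s\leq s'\leq T$. Let $(p^r)_{r\in[t,s']}$ be a continuous path in $\cA$ such that $p^r$ agrees with $p:=p^{s'}$ on $[0,r]$. We claim that
\begin{equation}\label{path}
W(t,x,p)\leq\max_{r\in[t,s']}W(r\wedge s,\xi_{r\wedge s}^{t,x,p},p^r).
\end{equation}
Put $\alpha=\alpha^{s',\eta}\vee t$, $u=p^\alpha$ and $\tau=\alpha\wedge s$. Then $u\in\cC$ and $u(0)=p$. The plan of $u$ at time $\tau$ is $p^r$, where $r=\alpha(B_{\wedge\tau})$ satisfies $r\wedge s=\tau$. Apply Theorem \ref{dpp} and (\ref{small}), and let $\eta\to0$. This proves (\ref{path}).

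For (i), take $s'=T$ and $p^r=q\oplus_s(\pi\oplus_r\pi')$. If $r\leq s$, then $p^r=q\oplus_s\pi'$, and the corresponding term in (\ref{path}) is at most $W(t,x,q\oplus_s\pi')$ by (\ref{lip}).

For (ii), take $s'=s$ and $p^r=\pi^{[r]}$. Then bound $W(r,z,\pi^{[r]})$ by Theorem \ref{dpp}, using the deterministic control $\pi^{[r]}$ and $\tau=r+\delta$.
\end{proof}

\section{HJB equation}

The HJB equation associated with (\ref{sde}) is
\begin{equation}\label{hjb}
\partial_tV+\cH(t,x,\partial_xV,\partial_{xx}^2V)=0,\qquad\cH(t,x,p,A)=\min_{v\in U}H(t,x,p,A,v),
\end{equation}
where
\begin{gather*}
H(t,x,p,A,v)=G(F(t,x,p,A,v))+\langle p,b(t,x,v)\rangle,\\
F_{ij}(t,x,p,A,v)=(\sigma^T(t,x,v)A\sigma(t,x,v))_{ij}+2\langle p,h_{ij}(t,x,v)\rangle.
\end{gather*}
A continuous function is a viscosity supersolution on an open set if $\partial_t\phi+\cH(t,x,\partial_x\phi,\partial_{xx}^2\phi)\leq0$ at each point of this set where a smooth $\phi$ touches it locally from below (see \cite{CIL}). For a continuous function $w(t,x,\pi)$ and a closed set $K\subset\cR$, write
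\[
w_K(t,x)=\min_{\pi\in K}w(t,x,\pi),\qquad w_\emptyset=+\infty.
\]

\begin{definition}\label{valley}
A continuous function $w:[0,T]\times\R^n\times\cR\to\R$, with $w-\Phi$ bounded, is a valley supersolution if the following hold.
\begin{description}
\item[(S1)] $w(T,x,\pi)\geq\Phi(x)$ for all $(x,\pi)$.
\item[(S2)] $s\mapsto w(s,\xi_s^{t,x,\pi},\pi)$ is nonincreasing for all $(t,x,\pi)$.
\item[(S3)] For each nonempty open set $O\subset\cR$, the function $w_{\bar O}$ is a viscosity supersolution of (\ref{hjb}) on the open set
\[
\{(t,x)\in(0,T)\times\R^n:w_{\bar O}(t,x)<w_{\partial O}(t,x)\}.
\]
\end{description}
\end{definition}

\begin{proposition}\label{super}
Under (A1) and (A2), $W$ is a valley supersolution.
\end{proposition}

\begin{proof}
By Lemma \ref{cont}, only (S3) needs proof. Suppose that $W_{\bar O}(t,x)<W_{\partial O}(t,x)$, that $\phi$ touches $W_{\bar O}$ strictly from below at $(t,x)$, and that the required inequality fails. Set
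\[
\mathcal L(s,y,v,\gamma)=\partial_t\phi+\langle\partial_x\phi,b(s,y,v)\rangle+\tfrac12\tr[F(s,y,\partial_x\phi,\partial_{xx}^2\phi,v)\gamma],
\]
with the derivatives taken at $(s,y)$. Let $\gamma(v)$ maximize $\mathcal L(t,x,v,\cdot)$ over $\Sigma$. There are a small open ball $N$ around $(t,x)$ and a $c>0$ such that $\mathcal L(s,y,v,\gamma(v))\geq0$ on $\bar N\times U$ and
\begin{equation}\label{gap}
W\geq\phi+c\quad\text{on }(\partial N\times\bar O)\cup(\bar N\times\partial O).
\end{equation}

Let $\eps>0$. Choose $u\in\cC$ with $u(0)\in O$ and $\cJ(t,x,u)\leq\phi(t,x)+\eps$. Project a step approximation of $u$ onto a finite net of $U$. This gives an adapted step process $\bar u$, with finitely many values in $U$, such that $\hE[\int_t^T|u_s-\bar u_s|ds]\leq\eps$. Interval by interval, construct $P\in\cP_t$ under which $d\langle B\rangle_s=\gamma(\bar u_s)ds$ for $s\geq t$.

Write $X=X^{t,x,u}$, and let $\tau$ be the exit time of $(s,X_s,u(B_{\wedge s}))$ from $N\times O$. This process is continuous, so at time $\tau$ it lies in the set in (\ref{gap}). Before $\tau$, the drift of $\phi(s,X_s)$ is at least $-C_\phi|u_s-\bar u_s|$, with $C_\phi$ independent of $\eps$. By Lemma \ref{lower}(ii) and It\^o's formula,
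\[
\phi(t,x)+\eps\geq E_P[\phi(\tau,X_\tau)]+c\geq\phi(t,x)-C_\phi\eps+c.
\]
This is false for small $\eps$.
\end{proof}

To prove minimality we regularize $W$ by a supremum over the recent noiseless past. For $\theta\in(0,1]$, set
\[
Q(s,y,\pi)=\max\big\{W(t,\xi_t^{s,y,q},q\oplus_s\pi):(s-\theta)^+\leq t\leq s,\ q\in\cR\big\}.
\]
By Lemma \ref{cont}, $Q$ is continuous and is Lipschitz in $y$ with constant $C$. Moreover,
\begin{equation}\label{Q}
W\leq Q\leq W+C\sqrt\theta,\qquad W(s,y,\pi)\leq Q(s+\theta,\xi_{s+\theta}^{s,y,\pi},\pi)\quad\text{if }s+\theta\leq T.
\end{equation}
The next lemma says that, wherever $Q>W$, the plan variable disappears and $Q$ is almost a subsolution.

\begin{lemma}\label{flat}
Let (A1)--(A3) hold. Assume also that $b$ is defined for all $t\in\R$ and is smooth in $(t,x)$ with bounded derivatives. Suppose that $Q>W$ at $(s_0,y_0,\pi_0)$, where $0<s_0<T$. Then on some open neighbourhood $N\times O$ of this point, $Q(s,y,\pi)=Q_0(s,y)$ does not depend on $\pi$. If a smooth $\phi$ touches $Q_0$ from above at $(s,y)\in N$, then at this point
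\begin{equation}\label{sub}
\partial_t\phi+\cH(s,y,\partial_x\phi,\partial_{xx}^2\phi)\geq-C_b\theta(|\partial_x\phi|+|\partial_{xx}^2\phi|).
\end{equation}
Here $C_b$ depends on the derivatives of $b$ as well, but not on $\theta$.
\end{lemma}

\begin{proof}
Proposition \ref{moves}(i) gives
\[
Q(s,y,\pi)\leq\max\Big\{Q(s,y,\pi'),\ \max_rW(s,y,\pi\oplus_r\pi')\Big\}.
\]
Choose $c$ strictly between the values of $W$ and $Q$ at $(s_0,y_0,\pi_0)$. Since $\pi_0\oplus_r\pi_0=\pi_0$ for all $r$, we can choose $N$ and $O$ so that
\[
\max_rW(s,y,\pi\oplus_r\pi')<c<Q(s,y,\pi)\quad\text{for }(s,y)\in N,\ \pi,\pi'\in O.
\]
Hence $Q(s,y,\pi)\leq Q(s,y,\pi')$ there, and equality follows by symmetry.

Now let $\phi$ touch $Q_0$ from above at $(s,y)$. After changing $\phi$ away from this point, we may assume that $\phi\geq Q(\cdot,\cdot,\pi_0)$ everywhere and that its derivatives of orders one to three are bounded. Fix $v\in U$. For small $\delta>0$, the plan $\pi^\delta$ obtained from $\pi_0$ by using $v$ on $[s,s+\delta]$ lies in $O$. Thus
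\[
\phi(s,y)=Q(s,y,\pi^\delta)=W(t,\xi_t^{s,y,q},\pi),\qquad\pi=q\oplus_s\pi^\delta,
\]
for some $t\in[(s-\theta)^+,s]$ and $q\in\cR$. By Proposition \ref{moves}(ii), there is an $r\in[t,s]$ such that, with $z=\xi_r^{s,y,q}$,
\begin{equation}\label{step}
\phi(s,y)\leq\hE[W(r+\delta,X_{r+\delta}^{r,z,v},\pi^{[r]})].
\end{equation}

Let $\Xi(a,z')$ be the value at time $s$ of the solution to
\[
\dot\xi_\rho=\int_Ub(\rho+a,\xi_\rho,v')q_\rho(dv'),\qquad\xi_r=z'.
\]
Then $\Xi(0,z)=y$, and $\Xi(\delta,\cdot)$ is the noiseless flow of $\pi^{[r]}$ from $r+\delta$ to $s+\delta$. This time interval has length at most $\theta$, and $\pi^{[r]}=\pi_0$ after $s+\delta$. So, with $\psi(a,z')=\phi(s+a,\Xi(a,z'))$,
\[
W(r+\delta,z',\pi^{[r]})\leq Q(s+\delta,\Xi(\delta,z'),\pi_0)\leq\psi(\delta,z').
\]
The derivatives of $\psi$ of orders one to three are bounded uniformly in $r$ and $q$. By (\ref{step}), It\^o's formula and (\ref{est}),
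\[
0\leq\partial_a\psi(0,z)+H(r,z,\partial_x\psi(0,z),\partial_{xx}^2\psi(0,z),v)+C'\sqrt\delta,
\]
with $C'$ independent of $\delta$. We also have
\[
|r-s|+|z-y|+|\partial_a\Xi|+|\partial_x\Xi-I_n|+|\partial_{xx}^2\Xi|\leq C_b\theta.
\]
The chain rule therefore gives, at $(s,y)$,
\[
0\leq\partial_t\phi+H(s,y,\partial_x\phi,\partial_{xx}^2\phi,v)+C_b\theta(|\partial_x\phi|+|\partial_{xx}^2\phi|)+C'\sqrt\delta.
\]
Let $\delta\to0$ and minimize over $v$.
\end{proof}

\begin{theorem}\label{main}
Let (A1)--(A3) hold. Then $W$ is the least valley supersolution. Consequently,
\[
V(t,x)=\min\{w(t,x,\pi):w\text{ is a valley supersolution},\ \pi\in\cR\}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{det} and Proposition \ref{super}, it remains to show that $W\leq w$ for each valley supersolution $w$. Suppose that $W-w>2c>0$ at some point. By continuity we may assume that its time coordinate is positive.

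We use small positive parameters, chosen in this order: $\lambda$; then $\mu$ and $\kappa$; then $\eps\leq\kappa$; then $\theta$. Extend $b$ constantly in time outside $[0,T]$ and mollify it in $(t,x)$. This gives $\tilde b$ with $|\tilde b-b|\leq\eps$ and with the same bound and Lipschitz constant. Let $\tilde W$, $\tilde\xi$, $\tilde\cH$ and $Q$ be the objects built from $\tilde b$. Gronwall's inequality gives $|\tilde W-W|\leq C\eps$.

With $\ell(x)=(1+|x|^2)^{1/2}$, consider on $(0,T]\times\R^n\times\R^n\times\cR$ the function
\[
\Psi(s,y,x,\pi)=Q(s,y,\pi)-w(s,x,\pi)-\frac{|y-x|^2}{2\kappa}-\frac\lambda s-\mu\ell(x).
\]
Since $Q-\Phi$ and $w-\Phi$ are bounded and $\Phi$ is Lipschitz, $\Psi$ attains its maximum. For small parameters, this maximum exceeds $c$.

\emph{Step 1: $Q>\tilde W$ at every maximizer.} Let $(s,y,x,\pi)$ be a maximizer. Since $Q$ is Lipschitz in $y$, we have $|y-x|\leq C\kappa$. If $s>T-\theta$, then (S1) and (S2) give $w(s,x,\pi)\geq\Phi(x)-C\theta$, while $Q(s,y,\pi)\leq\Phi(y)+C\sqrt\theta$. This would imply $c<C(\kappa+\sqrt\theta)$. Hence $s\leq T-\theta$.

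Suppose that $Q(s,y,\pi)=\tilde W(s,y,\pi)$. Put $y'=\tilde\xi_{s+\theta}^{s,y,\pi}$ and $x'=\xi_{s+\theta}^{s,x,\pi}$. By (\ref{Q}) and (S2),
\[
Q(s+\theta,y',\pi)-w(s+\theta,x',\pi)\geq Q(s,y,\pi)-w(s,x,\pi).
\]
Also $|y'-x'|\leq|y-x|+C\theta\kappa$ and $|x'-x|\leq C\theta$. Therefore
\[
\Psi(s+\theta,y',x',\pi)-\Psi(s,y,x,\pi)\geq\theta(\lambda T^{-2}-C\kappa-C\mu)>0,
\]
which is impossible.

\emph{Step 2: finding a valley.} Fix a maximizer $(s,y,x,\pi_0)$. Let $\mathcal M$ be the compact set of all $\pi$ for which $(s,y,x,\pi)$ is a maximizer. By Step 1 and Lemma \ref{flat}, there are a finite open cover $(O_i)$ of $\mathcal M$ and a neighbourhood $N$ of $(s,y)$ such that $Q$ is independent of the plan on each $N\times\bar O_i$.

Choose an $O_i$ that contains $\pi_0$. Let $O$ be the union of the members of the cover joined to it by a chain of overlapping members. Then $Q$ equals a single function $Q_0$ on $N\times\bar O$. A point of $\mathcal M\cap\bar O$ lies in a member of the cover that meets $O$, and hence lies in $O$. Thus $\mathcal M\cap\partial O=\emptyset$.

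For $\pi\in\bar O$, maximality gives $w(s,x,\pi)\geq w(s,x,\pi_0)$, with equality only if $\pi\in\mathcal M$. Hence
\[
w(s,x,\pi_0)=w_{\bar O}(s,x)<w_{\partial O}(s,x).
\]
By (S3), $w_{\bar O}$ is a viscosity supersolution near $(s,x)$. Moreover, $(s,y,x)$ is a local maximum point of
\[
(s',y',x')\mapsto Q_0(s',y')-w_{\bar O}(s',x')-\mu\ell(x')-\frac{|y'-x'|^2}{2\kappa}-\frac\lambda{s'}.
\]

\emph{Step 3: comparison in finite dimensions.} Apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL}, with time reversed. Its one-sided bounds on the time derivatives follow from (\ref{sub}) and (S3). With $p=(y-x)/\kappa$, we obtain $(a,p,A)$ in the closed superjet of $Q_0$ at $(s,y)$ and $(a',p,A')$ in the closed subjet of $w_{\bar O}+\mu\ell$ at $(s,x)$, such that
\[
a-a'=-\frac\lambda{s^2},\qquad
-\frac3\kappa I_{2n}\leq\begin{pmatrix}A&0\\0&-A'\end{pmatrix}\leq\frac3\kappa\begin{pmatrix}I_n&-I_n\\-I_n&I_n\end{pmatrix}.
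\]
Here $|p|\leq C$ and $|A|\leq C/\kappa$. Since $\cH$ is uniformly Lipschitz in its last two arguments, the two viscosity inequalities give
\[
a+\tilde\cH(s,y,p,A)\geq-C_{\tilde b}\theta/\kappa,\qquad a'+\cH(s,x,p,A')\leq C\mu.
\]
The matrix inequality and (A1) imply
\[
\tilde\cH(s,y,p,A)-\cH(s,x,p,A')\leq C|y-x|^2/\kappa+C\eps\leq C\kappa.
\]
It follows that $\lambda T^{-2}\leq C(\kappa+\mu)+C_{\tilde b}\theta/\kappa$. This is false when the parameters are chosen in the stated order.
\end{proof}

\begin{remark}\label{running}
Let $f$ and $g_{ij}=g_{ji}$ be bounded and Lipschitz. The running cost $\int f\,ds+\int g_{ij}\,d\langle B^i,B^j\rangle_s$ of \cite{Li} is covered by adding a coordinate $z$ that accumulates it and using the terminal cost $\Phi(x)+z$. The enlarged value function has the form $W(t,x,\pi)+z$. Applying Theorem \ref{main} to functions of this form gives the same characterization, with $f$ added to $H$, $2g_{ij}$ added to $F_{ij}$, and $\int_t^s\int_Uf(r,\xi_r^{t,x,\pi},v)\pi_r(dv)dr$ added to the function in (S2).
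\end{remark}

The noise enters Definition \ref{valley} only through $\cH$. This gives a comparison theorem, even for noises of different dimensions.

\begin{corollary}
Let two problems satisfy (A1)--(A3) with the same $T$, $U$, $b$ and $\Phi$. If their Hamiltonians satisfy $\cH_1\leq\cH_2$, then $W_1\leq W_2$ and $V_1\leq V_2$.
\end{corollary}

\begin{proof}
$W_2$ is a valley supersolution for the first problem.
\end{proof}

Equation (\ref{hjb}) is an Isaacs equation. It has a unique continuous viscosity solution $V^0$ with $V^0(T,\cdot)=\Phi$ and $V^0-\Phi$ bounded. This solution is Lipschitz in $x$, and comparison holds in this class (see \cite{BL}).

\begin{corollary}
Let (A1)--(A3) hold. Then $V\geq V^0$. Set
\[
w(t,x,\pi)=\max_{s\in[t,T]}V^0(s,\xi_s^{t,x,\pi}).
\]
If all the sets $\{\pi\in\cR:w(t,x,\pi)\leq c\}$ are connected or empty, then $W=w$ and $V=V^0$. This holds, for example, if $b$ does not depend on $x$ and $V^0$ is convex in $x$.
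\end{corollary}

\begin{proof}
Taking $O=\cR$ in (S3) shows that $V$ is a supersolution, so $V\geq V^0$. By (S2), $W\geq w$.

Since $G\geq0$, $V^0$ is a supersolution of the first-order equation of the noiseless control problem. Comparison on $[s,s']$ gives
\[
V^0(s,y)\geq\min_{\pi\in\cR}V^0(s',\xi_{s'}^{s,y,\pi}).
\]
Concatenate minimizers along a grid, refine the grid, and use the compactness of $\cR$. We obtain $\min_\pi w(t,x,\pi)=V^0(t,x)$.

The function $w$ satisfies (S1) and (S2). Suppose that $w_{\bar O}(t,x)<w_{\partial O}(t,x)$. The sublevel set at height $w_{\bar O}(t,x)$ meets $O$ and avoids $\partial O$. Being connected, it is contained in $O$, so $w_{\bar O}(t,x)=V^0(t,x)$. This proves (S3), and Theorem \ref{main} gives $W\leq w$. In the last case of the statement, $w$ is convex in $\pi$.
\end{proof}

We end with a problem that has two valleys.

\begin{example}\label{ex}
\upshape
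Let $d=n=1$, $\Sigma=[0,1]$, $U=\{-1,1\}$ and $\Phi(x)=(1-|x|)^+$. Consider
\[
dX_s=a(s)u_sds+c(s)dB_s,
\]
where $a,c\geq0$ are Lipschitz. We claim that
\[
V(t,x)=\hE[\Phi(Y)],\qquad Y=|x|+\int_t^Ta(s)ds+\int_t^Tc(s)dB_s.
\]
A constant control attains this cost. For the lower bound, let $u\in\cC$ and $P\in\cP_t$. The planned endpoint $Z_s=\xi_T^{s,X_s,u(B_{\wedge s})}$ is continuous in $s$, and $Z_t$ is deterministic. By symmetry we may assume that $Z_t\geq0$. Let $\tau$ be the first zero of $Z$, or $T$ if there is none. Either $Z_\tau=0$, or $0<Z_\tau=X_T\leq Y$. In both cases
\[
W(\tau,X_\tau,u(B_{\wedge\tau}))\geq\Phi(Z_\tau)\geq\Phi(Y),
\]
and Lemma \ref{lower}(ii) proves the claim.

Now take $T=2$. Let $c$ be supported in $[0,1]$ with $\int c^2=1$, and let $a$ be supported in $[1,2]$ with $\int a=1$. Then $V(1,\cdot)=0$, and hence $V^0=0$ on $[0,1]\times\R$. However, the Wiener measure shows that $V(0,0)>0$. So $V$ satisfies neither the HJB equation nor the DPP in the state alone.
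\end{example}

\end{document}
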